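\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}

\title{Random Graph Matching when Most Vertices Are Corrupted:\\ A Sharp Detection Threshold and a Cubic Law for Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two Gaussian Wigner matrices have constant correlation $\rho$ under a latent vertex correspondence, and an adversary rewrites an $\epsilon n\times\epsilon n$ principal minor of each. Li gave a polynomial time matching algorithm for $\epsilon=o((\log n)^{-20})$ and asked whether $\epsilon$ can be a small constant. We find the limits of detection and partial recovery in this model. For every $\rho$, the correlation can be detected if $\epsilon<3/5$ and cannot be detected if $\epsilon>3/5$. A positive fraction of the correspondence can nevertheless be recovered for every $\epsilon<1$, and the optimal fraction is $(2+o(1))(1-\epsilon)^3$ as $\epsilon\to1$. Both limits are attained in polynomial time.

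The lower bounds come from explicit adversaries. The algorithms apply spectral cleaning to a seeded operator on \emph{pairs} of vertices, and they succeed even if no vertex is uncorrupted in both matrices.
\end{abstract}

\section{Introduction}

We ask how much of two correlated random matrices an adversary must control in order to hide their correlation, or the vertex correspondence that produces it. The model is that of Li \cite{Li24}.

\begin{defn}[Correlated Gaussian Wigner model]
Let $V=[n]$, and let $A,B$ be symmetric $V\times V$ matrices with zero diagonal. In the \emph{correlated model}, $\pi_*$ is a uniform permutation of $V$ and, given $\pi_*$, the pairs $(A_{uv},B_{\pi_*(u)\pi_*(v)})$, $u<v$, are independent standard bivariate normals with correlation $\rho$. In the \emph{null model}, all entries of $A$ and $B$ above the diagonal are independent standard normals.
\end{defn}

\begin{defn}[Principal minor corruption]
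An \emph{$\epsilon$-adversary} is a randomized rule that sees $A,B$ (and $\pi_*$, if there is one) and chooses $Q,R\subset V$ of size at most $\epsilon n$. It outputs symmetric matrices $A',B'$ such that $A'=A$ outside $Q\times Q$ and $B'=B$ outside $R\times R$. Only $(A',B')$ is observed.
\end{defn}

Showing $\pi_*$ to the adversary is only a convenience, since $(A,B)$ determines it with high probability \cite{DL22}. Throughout, $\rho,\epsilon\in(0,1)$ are known constants, and
\[
\delta=1-\epsilon,\qquad k=\lfloor 1/\delta\rfloor,\qquad \ov(\widehat\pi)=\tfrac1n\#\{u:\widehat\pi(u)=\pi_*(u)\}.
\]

Li \cite{Li24} recovers $\pi_*$ exactly in polynomial time when $\epsilon=o((\log n)^{-20})$, and poses the optimal corruption scale as an open problem. We know of no later improvement, and of no impossibility result for this Gaussian model. Our first theorem locates the point at which the correlation becomes invisible.

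\begin{thm}\label{thm-det}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(1)] If $\epsilon<3/5$, a polynomial time test distinguishes the correlated model from the null model with error probability $o(1)$, against all $\epsilon$-adversaries in both models.
\item[(2)] If $\epsilon>3/5$ and $n$ is large, there are $\epsilon$-adversaries for the two models under which $(A',B')$ has the same law.
\end{enumerate}
\end{thm}

Recovery survives beyond this point. Put
\[
\beta(\epsilon)=\begin{cases}\min\{1,\frac32-2\epsilon\},&\epsilon<1/2,\\ 2\delta^2/k,&\epsilon\ge1/2.\end{cases}
\]

\begin{thm}\label{thm-rec}
Fix $\rho,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(1)] For every $\eta>0$, a polynomial time algorithm outputs a permutation $\widehat\pi$ such that $\ov(\widehat\pi)\ge\beta(\epsilon)-\eta$ with probability $1-o(1)$, against every $\epsilon$-adversary. If the output may be any map $V\to V$, overlap $\delta/k-\eta$ is achievable in the same sense.
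\item[(2)] Let $\epsilon>1/2$ and $j=\lceil1/\delta\rceil-2$. There is an $\epsilon$-adversary against which every permutation-valued estimator has $\E\ov(\widehat\pi)\le2\delta/j^2+o(1)$, and every map-valued estimator has $\E\ov(\widehat\pi)\le\delta(j+1)/j^2+o(1)$.
\end{enumerate}
\end{thm}

Let $\alpha(\epsilon)$ be the supremum of the overlaps that a permutation-valued estimator, efficient or not, can guarantee with probability $1-o(1)$. Theorem~\ref{thm-rec} gives
\[
2(1-\epsilon)^3\le\alpha(\epsilon)\le\frac{2(1-\epsilon)^3}{(2\epsilon-1)^2}\qquad(1/2<\epsilon<1),
\]
so $\alpha(\epsilon)\sim2(1-\epsilon)^3$ as $\epsilon\to1$. For arbitrary maps the optimum is asymptotic to $(1-\epsilon)^2$. Thus insisting on a bijection changes the exponent. At the other end, for $\epsilon\le1/4$ all but an arbitrarily small fraction of the vertices are matched correctly. We do not study exact recovery.

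Our algorithms read only the signs of the entries, and our adversaries do not use Gaussianity. Both theorems therefore also hold for correlated Erd\H{o}s--R\'enyi graphs of density $1/2$.

\subsection{Related works}

{\em Random graph matching.} Without corruption, detection and recovery in the Gaussian model have the same sharp threshold \cite{WXY22,WXY23}. Subgraph counts give efficient algorithms above Otter's threshold \cite{MWXY23}. Ding and Li \cite{DL22} reached every constant correlation by guessing a constant number of seeds and iterating. Huang, Jiao, Li and Li \cite{HJLL26} replaced the iteration by counts of paths decorated with edges to the seeds. Our operator $\cT$ can be read as a transfer operator for such paths. These works have no adversary.

{\em Robust algorithms.} Ivkov and Schramm \cite{IS25,IS26} make approximate message passing robust to principal minor corruptions with small $\epsilon$. Their spectral cleaning is used in \cite{Li24}, and we borrow its sampling rule. The idea of producing a list of hypotheses when clean data are in the minority comes from list-decodable learning \cite{CSV17}. Ameen and Hajek \cite{AH24} study matching when all edges at a corrupted vertex can be rewritten. They prove impossibility results by swapping vertices, and analyze estimators that are not efficient. In our model an edge is safe as soon as one endpoint is uncorrupted, which leads to covering complete graphs by cliques. The constant $3/5$ is the classical one for coverings by four blocks \cite{Mills79}.

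{\em Quantum expanders and regularity.} Random matrices form quantum expanders \cite{Has07,Pis14,LY23}. We need a version for $K$ re-signings of a single matrix, and prove it by the moment method of \cite{HT99,Buc01}. Pisier \cite{Pis14} compares an expander with an arbitrary tuple of matrices through polar decompositions and Cauchy--Schwarz. We apply this device to many singular vectors at once. Lemma~\ref{lem-env} is an energy increment argument in the style of \cite{FK99,TTV09}, and Lemma~\ref{lem-round} is a simple case of the rounding of \cite{CVZ11}.

\subsection{Notations}

``Whp'' means with probability $1-o(1)$, uniformly over adversaries. We write $\|\cdot\|_\op$, $\|\cdot\|_\F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Spaces of matrices carry the Frobenius inner product.

Let $a,b$ be the sign matrices of $A',B'$, with entries $\pm1$ off the diagonal and $0$ on it. A superscript $\circ$ marks the same object computed from $A,B$. Corresponding entries of $a^\circ$ and $b^\circ$ have correlation $\kappa=\frac2\pi\arcsin\rho$.

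A \emph{pair} $(u,y)\in V\times V$ consists of a vertex of $A$ and a vertex of $B$. The letters $p,r$ denote maps from the vertices of $A$ to those of $B$, and $q$ denotes a map in the other direction. We put $\gr(p)=\{(u,p(u)):u\in V\}$ and $\gr(q)=\{(q(w),w):w\in V\}$. The matrix $M$, indexed by pairs, is
\[
M_{(u,y),(v,w)}=a_{uv}b_{yw}.
\]

In the analysis of the algorithms we relabel $B$ so that $\pi_*=\mathsf{id}$, and write $\Pi_S=\{(u,u):u\in S\}$ and $\Pi=\Pi_V$. We fix $U\subset V\setminus Q$ and $W\subset V\setminus R$, both of size $\lceil\delta n\rceil$. Then
\begin{equation}\label{eq-clean}
a_{uv}=a^\circ_{uv}\text{ if }\{u,v\}\text{ meets }U,\qquad b_{yw}=b^\circ_{yw}\text{ if }\{y,w\}\text{ meets }W.
\end{equation}

\section{Algorithms and discussions}\label{sec-alg}

\subsection{Overview of our algorithm}

By \eqref{eq-clean}, the edges between $U$ and $W$ are intact in both matrices. If $U\cap W=\emptyset$, this hidden bipartite block may be all the signal that is left. Every row used to find it is mostly adversarial in one of the two matrices. We therefore do not compare our computation with an uncorrupted one, as \cite{Li24} does.

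{\bf Step 1: Spectral subroutine.} From a constant number of guessed seeds we build an operator on pairs. Its rows in $U$ support only $O(1)$ large singular values, whatever $B'$ is. After cleaning, its top singular space singles out $O(n)$ pairs, of which $\Omega(n)$ are correct.

{\bf Step 2: Seeded completion.} A sample of $O(\log n)$ of these pairs is entirely correct with probability $n^{-O(1)}$. This yields polynomially long lists of maps, which contain a map that is nearly correct on $U$ and one that is nearly correct on $W$.

{\bf Step 3: Envelopes.} We replace the exponentially many possibilities for $U$ and $W$ by polynomially many approximate supersets.

{\bf Step 4: Finishing.} The test asks whether two principal minors can account for all correlations that the lists reveal. The estimator keeps the hypotheses that no listed map refutes, and hedges among them.

The lemmas stated in this section are proved in Appendix~\ref{app-A}.

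\subsection{Spectral subroutine}\label{sec-spec}

Put $\theta=\kappa^3\delta^2/16$, $\Lambda=3/\theta$ and $\gamma=\theta/(3\Lambda)$. With $C_0$ as in Lemma~\ref{lem-exp} below, fix integers $K,d$ so large that
\begin{equation}\label{eq-Kd}
3\Lambda^2\theta^{-2}\big(C_0K^{-1/2}+d^{-1/2}\big)^{1/2}\le\kappa\delta/10.
\end{equation}
Obtain $\widetilde b$ from $b$ by setting to zero all eigenvalues of modulus above $\Lambda\sqrt n$.

A \emph{seed choice} consists of $2K$ distinct vertices $s_1,t_1,\dots,s_K,t_K$ and of $2K$ guesses $s_i',t_i'$ for their partners. Let $V_0$ be $V$ without the $s_i$ and $t_i$. For $u,v\in V_0$ and $y,w\in V$, put
\[
\sA_i(u,v)=\frac{a_{us_i}a_{uv}a_{t_iv}}{\sqrt n},\qquad
\sB_i(y,w)=\frac{b_{ys'_i}\widetilde b_{yw}b_{t'_iw}}{\sqrt n}.
\]
Then $\|\sB_i\|_\op\le\Lambda$. Define an operator on $\mathbb R^{V_0\times V}$ by
\[
\cT(Z)=\frac1K\sum_{i=1}^K\sA_iZ\sB_i^\top,
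\]
and let $\cT_I(Z)$ be $\cT(Z)$ with the rows outside $I$ set to zero.

\begin{lemma}\label{lem-exp}
There is an absolute constant $C_0$ such that the following holds whp for each fixed $K$, with $\lambda=C_0K^{-1/2}$. For all seed choices and all $Y,Z\in\mathbb R^{V_0\times V_0}$,
\begin{equation}\label{eq-exp}
\Big|\frac1K\sum_i\langle Y,\sA_i^\circ Z\sA_i^{\circ\top}\rangle\Big|\le\frac{|\tr Y||\tr Z|}n+\lambda\|Y\|_\F\|Z\|_\F.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-few}
Assume \eqref{eq-exp}. For \emph{any} $V\times V$ matrices $\sB_i$ with $\|\sB_i\|_\op\le\Lambda$, the operator $\mathcal S(Z)=\frac1K\sum_i\sA_i^\circ Z\sB_i^\top$ satisfies
\[
\frac1d\sum_{l\le d}\sigma_l(\mathcal S)\le\Lambda\big(\lambda+d^{-1/2}\big)^{1/2}.
\]
\end{lemma}

For every seed choice we run the following procedure.

\medskip\noindent{\bf Algorithm 1} (Spectral cleaning on pairs).
\begin{enumerate}
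\item Set $I=V_0$.
\item While $\sigma_d(\cT_I)>\theta$, let $Y_1,\dots,Y_d$ be the top left singular vectors of $\cT_I$. Sample $u$ with probability $\frac1d\sum_{l}\sum_yY_l(u,y)^2$ and delete it from $I$.
\item Let $\mathcal E$ be the span of the right singular vectors of $\cT_I$ with singular value above $\theta$. Output the set $\mathcal C$ of pairs $(v,w)$ such that the projection of $e_ve_w^\top$ onto $\mathcal E$ has squared norm at least $\gamma^2/(4n)$.
\end{enumerate}
The loop runs at most $n$ times. The squared norms in Step 3 sum to $\dim\mathcal E<d$, so $|\mathcal C|\le4dn/\gamma^2$.

\subsection{Seeded completion}\label{sec-seed}

Let $\eta>0$ be a small constant and $m=\lceil100\kappa^{-2}\log n\rceil$. A \emph{trial} on a nonempty set of pairs draws $m$ independent uniform members $(v_l,w_l)$ and computes the scores $\sum_la_{uv_l}b_{yw_l}$. It returns the map $p$ that sends each $u$ to a highest scoring $y$, and the map $q$ that sends each $y$ to a highest scoring $u$.

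For a large constant $C_1=C_1(\rho,\delta,\eta)$, run $n^{C_1}$ trials on each set $\mathcal C$. Then run $n^{C_1}$ trials on $\gr(p)$ for each $p$ obtained. Finally, redefine each returned map injectively on the union of its fibers of size above $n^{1/5}$.

Let $\cL_1$ and $\cL_2$ be the resulting lists of maps $p$ and $q$. From each $p\in\cL_1$, form a permutation that agrees with $p$ at one point of each nonempty fiber. Let $\cL_3$ be the list of these permutations.

\begin{proposition}\label{prop-list}
In the correlated model, whp there are $p_*\in\cL_1$ fixing all but $o(n)$ vertices of $U$, and $q_*\in\cL_2$ fixing all but $o(n)$ vertices of $W$. If $|U\cap W|\ge\eta n$, there is also $r_*\in\cL_3$ fixing all but $o(n)$ vertices of $V$.
\end{proposition}

\subsection{Envelopes}

\begin{lemma}\label{lem-env}
Fix $\eta,\xi\in(0,1)$. Let $\mathcal M$ be a family of $n^{O(1)}$ matrices with rows and columns indexed by a set $\Omega$ of size at most $3n$, and with entries in $\{0,\pm1,-\kappa,\pm1-\kappa\}$. One can compute in polynomial time a family $\mathcal F(\mathcal M)$ of subsets of $\Omega$ with the following property. Each $S\subset\Omega$ has an \emph{envelope} $\widehat S\in\mathcal F(\mathcal M)$ such that $|S\setminus\widehat S|\le\eta n$, $\widehat\Omega=\Omega$, and
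\[
\|N_{\widehat S\times\widehat T}\|_\op^4\le(3/\eta)^4\|N_{S\times T}\|_4^4+\xi^4n^4/2
\]
for all $N\in\mathcal M$ and $S,T\subset\Omega$. In particular, $\|N_{S\times T}\|_4=o(n)$ implies $\|N_{\widehat S\times\widehat T}\|_\op\le\xi n$.
\end{lemma}

\subsection{The test}\label{sec-test}

Take $\eta$ small in terms of $\delta-2/5$, and $\xi=\kappa\eta/2$. Consider the sets $P=\gr(p)\cup\gr(q)\cup\gr(r)$ with $(p,q,r)\in\cL_1\times\cL_2\times\cL_3$. Call $P$ \emph{explained} if there are $S_1,S_2,S_3\in\mathcal F(\{M_{P\times P}\})$ and $f,g:V\to[0,1]$ such that:
\begin{enumerate}
\item[(a)] $\|M_{S_1\times S_2}\|_\op\le\xi n$ and $\|M_{S_3\times P}\|_\op\le\xi n$;
\item[(b)] a pair $(u,y)\in P$ lies in $S_1$ if $f(u)>0$, in $S_2$ if $g(y)>0$, and in $S_3$ if $f(u)+g(y)>1$;
\item[(c)] $\sum_uf(u)\ge(\delta-2\eta)n$ and $\sum_yg(y)\ge(\delta-2\eta)n$.
\end{enumerate}
The test reports the null model if and only if every $P$ is explained. For given $S_1,S_2,S_3$, conditions (b) and (c) form a linear program in $f,g$.

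\subsection{Finishing and rounding}\label{sec-est}

We now define the estimator. Take $\eta$ small in terms of $\delta$, and put $J=\lceil(k+1)/\eta\rceil$, $\tau=\eta/J^3$ and $\xi=\kappa\sqrt{\eta\tau}/2$. For maps from our lists, define the $V\times V$ matrices
\begin{align*}
N^{p,q,p',q'}_{uw}&=a_{u\,q'(w)}\,b_{p'(u)\,w}-\kappa\mathbf 1\{p'(u)=p(u),\ q'(w)=q(w)\},\\
N^{r,r'}_{uv}&=\mathbf 1\{r'(u)=r(u)\}\big(a_{uv}b_{r'(u)r'(v)}-\kappa\mathbf 1\{r'(v)=r(v)\}\big).
\end{align*}
Let $\mathcal F$ be the family that Lemma~\ref{lem-env} associates with all of them.

A quadruple $(p,q,S,T)\in\cL_1\times\cL_2\times\mathcal F^2$ is \emph{consistent} if $|S|,|T|\ge(\delta-2\eta)n$ and $\|N^{p,q,p',q'}_{S\times T}\|_\op\le\xi n$ for all $p'\in\cL_1$, $q'\in\cL_2$. A couple $(r,S)\in\cL_3\times\mathcal F$ is \emph{consistent} if $\|N^{r,r'}_{S\times V}\|_\op\le\xi n$ for all $r'\in\cL_3$.

A \emph{fractional matching} is a nonnegative $V\times V$ matrix with row and column sums at most $1$. Its \emph{mass} is the sum of its entries.

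\begin{lemma}\label{lem-round}
Given a fractional matching $x$, one can sample in polynomial time a permutation $\widehat\pi$ such that, for any fixed $\pi_*$, whp $\ov(\widehat\pi)\ge\frac1n\sum_ux_{u\pi_*(u)}-o(1)$.
\end{lemma}

\noindent{\bf Algorithm 2} (Estimator).
\begin{enumerate}
\item Start from $G_1=\emptyset$. While some consistent quadruple has more than $\eta n$ of its pairs $(u,p(u))$, $u\in S$, outside $G_1$, add these pairs to $G_1$. Build $G_2$ in the same way from the pairs $(q(w),w)$, $w\in T$. Put $G_0=G_1\cup G_2$.
\item For a consistent couple let $D(r,S)=\{(u,r(u)):u\in S\}\cap G_1\cap G_2$. Call the couple \emph{eligible} if
\[
|D(r,S)|\ge\eta n\quad\text{and}\quad|\gr(r)\cap G_0|+|D(r,S)|\ge(2\delta-8\eta)n.
\]
Greedily choose a maximal family $(r_i,S_i)_{i\le L}$ of eligible couples in which any two $r_i$ differ in at least $\eta n$ places. Put $D_i=D(r_i,S_i)$.
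\item If $\delta\le1/2$, form $G$ by adding to $G_0$, for each $i$, any $|D_i|$ pairs of $\gr(r_i)\setminus G_0$ (all of them if there are fewer). Put $\mu=\lfloor(2\delta-10\eta)n\rfloor$. If $\delta>1/2$, put $G=\bigcup_i\gr(r_i)$ and $\mu=n$.
\item Among fractional matchings of mass $\mu$ supported on $G$, find the one $x$ of least Frobenius norm. Round it by Lemma~\ref{lem-round}. (If there is none, output any permutation.)
\end{enumerate}
The map-valued estimator stops after Step 1. Independently for each $u$, it chooses a uniform $y$ with $(u,y)\in G_1$, if there is one.

\subsection{Running time analysis}

There are at most $n^{4K}$ seed choices, and all lists and families have polynomial size. Each loop in Step 1 of Algorithm 2 runs at most $n/\eta$ times. The remaining operations are eigendecompositions (treated as exact, as in \cite{Li24}), linear programs and one convex quadratic program. Both procedures therefore run in time $n^{C}$ with $C=C(\rho,\epsilon,\eta)$.

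\section{Analysis of the algorithm}\label{sec-ana}

\subsection{Uniform estimates}

The sets $U,W$ and our lists depend on the data, so we need estimates that hold for all choices at once. Call a set of pairs \emph{thin} if it has at most $3n$ members and no vertex occurs more than $n^{1/4}$ times in either coordinate. Subsets of $\Pi$, and subsets of $\gr(p)\cup\gr(q)\cup\gr(r)$ for listed maps, are thin. Put $N^\circ=M^\circ-\kappa\mathbf 1_\Pi\mathbf 1_\Pi^\top$ in the correlated model, and $N^\circ=M^\circ$ in the null model. The next two lemmas are proved in Appendix~\ref{app-B}.

\begin{lemma}\label{lem-unif}
Whp $\|a^\circ\|_\op,\|b^\circ\|_\op\le3\sqrt n$, and all thin $P,P'$ satisfy
\begin{equation}\label{eq-cut}
\Big|\sum_{e\in P,\,e'\in P'}N^\circ_{ee'}\Big|\le n^{1.9},\qquad\|N^\circ_{P\times P'}\|_4^4=O(n^{3.9}).
\end{equation}
\end{lemma}

From now on we fix a realization of $(A,B,A',B')$ for which the conclusions of Lemmas~\ref{lem-exp} and~\ref{lem-unif} hold. Only the coins of the algorithm remain random.

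\begin{lemma}\label{lem-seed}
In the correlated model, let $|S|=\Omega(n)$ and let $w_1,\dots,w_m$ be independent and uniform in $S$. Whp, for all but $o(n)$ vertices $u$, the function $y\mapsto\sum_la^\circ_{uw_l}b^\circ_{yw_l}$ has its unique maximum at $y=u$. The same holds with $a^\circ$ and $b^\circ$ exchanged.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop-list}}

Put $c_{uv}=a^\circ_{uv}b^\circ_{uv}$. By \eqref{eq-cut}, all but $O(n^{0.9})$ vertices $s$ satisfy $\sum_{u\in U}c_{us}\ge\frac34\kappa\delta n$, and likewise with $W$ in place of $U$. Hence some seed choice has
\[
s_i'=s_i\in W,\quad t_i'=t_i\in U,\quad\sum_{u\in U}c_{us_i}\ge\tfrac34\kappa\delta n,\quad\sum_{v\in W}c_{t_iv}\ge\tfrac34\kappa\delta n
\]
for all $i$. We analyze Algorithm 1 for this choice.

{\em Cleaning spares most of $U$.} By \eqref{eq-clean}, the matrices $\sA_i$ and $\sA_i^\circ$ have the same rows in $U$. Thus $\|\cT_U\|_\op\le3\Lambda$, and $\sigma_l(\cT_U)\le\sigma_l(\mathcal S)$ for the operator $\mathcal S$ of Lemma~\ref{lem-few}. In each round, $Y_l=\cT_I(Z_l)/\sigma_l(\cT_I)$ for orthonormal $Z_1,\dots,Z_d$. The probability of deleting a vertex of $U$ is therefore at most
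\[
\frac1{d\theta^2}\sum_{l\le d}\|\cT_U(Z_l)\|_\F^2\le\frac1{d\theta^2}\sum_{l\le d}\sigma_l(\cT_U)^2\le\frac{\kappa\delta}{10},
\]
by Lemma~\ref{lem-few} and \eqref{eq-Kd}. There are at most $n$ rounds. By Azuma's inequality, whp the final set $I$ satisfies $|U\setminus I|\le\kappa\delta n/4$.

{\em The signal survives.} Let $U_0=U\cap I$, $W_0=W\cap V_0$ and $\Delta_S=\sum_{u\in S}e_ue_u^\top$. By \eqref{eq-clean},
\[
\langle\Delta_{U_0},\cT(\Delta_{W_0})\rangle=\frac1{Kn}\sum_i\sum_{u\in U_0,\,v\in W_0}c_{us_i}c_{t_iv}\,a^\circ_{uv}\widetilde b_{uv}.
\]
The nuclear norm of $b-\widetilde b$ is at most $\|b\|_\F^2/(\Lambda\sqrt n)\le n^{3/2}/\Lambda$. As $\|a^\circ\|_\op\le3\sqrt n$, replacing $\widetilde b$ by $b$ changes the display by at most $3n/\Lambda=\theta n$.

On $U_0\times W_0$ we have $b=b^\circ$. Splitting $u$ and $v$ according to the signs of $c_{us_i}$ and $c_{t_iv}$, and applying \eqref{eq-cut}, we get
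\[
\sum_{u\in U_0,\,v\in W_0}c_{us_i}c_{t_iv}c_{uv}\ge\kappa\Big(\sum_{u\in U_0}c_{us_i}\Big)\Big(\sum_{v\in W_0}c_{t_iv}\Big)-4n^{1.9}\ge\kappa\Big(\frac{\kappa\delta n}2\Big)^2-4n^{1.9}.
\]
The right side is $(4\theta-o(1))n^2$. Hence $\langle\Delta_{U_0},\cT(\Delta_{W_0})\rangle\ge2\theta n$.

{\em Many true pairs are output.} Let $Z'$ be the projection of $\Delta_{W_0}$ onto $\mathcal E$. Since $U_0\subset U\cap I$,
\[
2\theta n\le\langle\Delta_{U_0},\cT_U(Z')\rangle+\langle\Delta_{U_0},\cT_I(\Delta_{W_0}-Z')\rangle\le3\Lambda\sqrt n\,\|Z'\|_\F+\theta n.
\]
So $Z=Z'/\|Z'\|_\F$ is a unit vector of $\mathcal E$ with $\sum_{w\in W_0}Z_{ww}=\|Z'\|_\F\ge\gamma\sqrt n$. The set $W_1=\{w\in W_0:Z_{ww}\ge\gamma/(2\sqrt n)\}$ contributes at least $\gamma\sqrt n/2$ to this sum. By Cauchy--Schwarz, $|W_1|\ge\gamma^2n/4$. Moreover $\Pi_{W_1}\subset\mathcal C$.

{\em Completion.} A trial on $\mathcal C$ draws all its pairs from $\Pi_{W_1}$ with probability at least $(\gamma^4/16d)^m=n^{-O(1)}$. For $C_1$ large, whp some trial does so, and the first such trial is a uniform sample from $\Pi_{W_1}$. By \eqref{eq-clean}, its scores are uncorrupted for all $u\in U$ and all $y$. By Lemma~\ref{lem-seed}, it returns a map $p$ for which $U_1=\{u\in U:p(u)=u\}$ has size $|U|-o(n)$.

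In the same way, some trial on $\gr(p)$ samples from $\Pi_{U_1}$. Its scores are uncorrupted for all $y\in W$ and all $u$, which gives $q_*$. If $|U\cap W|\ge\eta n$, some trial samples from $\Pi_{U_1\cap W}$. All its scores are uncorrupted, so it returns a map with $o(n)$ errors on $V$.

A map has at most $n^{4/5}$ fibers of size above $n^{1/5}$, and each contains at most one fixed point. So the final redefinition creates $o(n)$ errors. Turning a map with $o(n)$ errors into a permutation also creates only $o(n)$ errors. \qed

\subsection{Proof of Theorem~\ref{thm-det}(1)}

{\em Null model.} Given $P$, put $P_1=P\cap(U\times V)$, $P_2=P\cap(V\times W)$ and $P_3=P_1\cap P_2$. By \eqref{eq-clean}, $M=N^\circ$ on $P_1\times P_2$ and on $P_3\times P$. By \eqref{eq-cut} and Lemma~\ref{lem-env}, the envelopes $S_i=\widehat P_i$ satisfy (a).

Let $f$ be $\mathbf 1_U$, set to zero at the first coordinates of the pairs in $(P_1\setminus S_1)\cup(P_3\setminus S_3)$. Let $g$ be $\mathbf 1_W$, set to zero at the second coordinates of the pairs in $P_2\setminus S_2$. Then (b) and (c) hold, so every $P$ is explained.

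{\em Correlated model.} Let $P=\gr(p_*)\cup\gr(q_*)\cup\gr(r_*)$, where $r_*\in\cL_3$ is arbitrary if $|U\cap W|<\eta n$. Suppose that $P$ is explained. The set $V_*=\{u:(u,u)\in P\}$ contains all but $o(n)$ vertices of $U\cup W$, and all but $o(n)$ vertices of $V$ if $|U\cap W|\ge\eta n$.

Let $X_1,X_2,X_3$ be the sets of $u\in V_*$ with $f(u)>0$, with $g(u)>0$, and with $f(u)+g(u)>1$, respectively. By (b), $\Pi_{X_i}\subset S_i$. Call a set \emph{small} if it has fewer than $\eta n$ elements, and \emph{large} otherwise.

Let $(I,I')$ be one of $(U,W)$, $(W,U)$, $(U\cap W,V)$ and $(V,U\cap W)$. Then $M=M^\circ$ on $\Pi_I\times\Pi_{I'}$. For large $Y\subset I$ and $Y'\subset I'$, the entries of $M$ on $\Pi_Y\times\Pi_{Y'}$ sum to at least $\kappa|Y||Y'|-n^{1.9}$. This block therefore has operator norm above $\xi n$. By (a), we conclude that
\begin{equation}\label{eq-dich}
X_1\cap I\text{ or }X_2\cap I'\text{ is small},\qquad X_3\cap I\text{ or }V_*\cap I'\text{ is small}.
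\end{equation}

Put $t=|U\cap W|/n$ and $\omega=|V\setminus(U\cup W)|/n=1-2\delta+t+o(1)$. The constants in $O(\eta)$ below are absolute. If $t<2\eta$, then $\omega\le1-2\delta+O(\eta)$. If $t\ge2\eta$, then $X_1,X_2$ are large by (c). In that case \eqref{eq-dich} shows that $X_3$ is small, and that $X_1,X_2$ have small intersections with $U\cap W$. Summing $f+g$ gives $2\delta\le1-t+O(\eta)$, and so $\omega\le2-4\delta+O(\eta)$.

As $\delta>2/5$, in both cases $\omega<\delta-5\eta$ for small $\eta$. By (c), each of $X_1,X_2$ then has a large intersection with $U$ or with $W$. The roles of $U$ and $W$ are symmetric, so assume that $X_1\cap U$ is large. By \eqref{eq-dich}, $X_2\cap W$ is small. Hence $X_2\cap U$ is large, and so $X_1\cap W$ is small. Also $X_3\cap U$ is small.

Thus, outside $O(\eta)n$ vertices, $f+g$ vanishes on $W$ and is at most $1$ on $U$. If $t<2\eta$, summing gives
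\[
2\delta\le\delta+2\omega+O(\eta)\le2-3\delta+O(\eta).
\]
If $t\ge2\eta$, then $X_3$ is small, and summing gives $2\delta\le1-\delta+O(\eta)$. Both contradict $\delta>2/5$ for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm-rec}(1)}

{\em The truth is consistent.} Let $U_*\subset U$ and $W_*\subset W$ be the sets of vertices fixed by $p_*$ and by $q_*$, respectively. On $U_*\times W_*$, the matrix $N^{p_*,q_*,p',q'}$ is a submatrix of $N^\circ_{\gr(p')\times\gr(q')}$, by \eqref{eq-clean}. By \eqref{eq-cut} and Lemma~\ref{lem-env}, $(p_*,q_*,\widehat U_*,\widehat W_*)$ is consistent.

If $|U\cap W|\ge\eta n$, let $C_*$ be the set of vertices of $U\cap W$ fixed by $r_*$. Apart from zero rows and $o(n)$ columns, $N^{r_*,r'}_{C_*\times V}$ is a submatrix of $N^\circ_{\gr(r')\times\gr(r')}$. The exceptional columns have Frobenius norm $o(n)$. So $(r_*,\widehat C_*)$ is consistent.

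{\em Consistent hypotheses agree.} Take two consistent quadruples $(p,q,S,T)$ and $(p',q',S',T')$, and let $X=\{u\in S\cap S':p(u)\ne p'(u)\}$. On $X\times(T\cap T')$, every entry of $N^{p,q,p',q'}-N^{p',q',p',q'}$ equals $\kappa$. Hence $\kappa^2|X||T\cap T'|\le4\xi^2n^2$, and
\begin{equation}\label{eq-agree}
|T\cap T'|\ge\eta n\quad\Longrightarrow\quad|X|\le\tau n.
\end{equation}
The analogous statement holds for $q$ and $q'$.

Similarly, take two consistent couples $(r,S)$ and $(r',S')$. Every entry of $N^{r,r'}-N^{r',r'}$ equals $\kappa$ on $\{u\in S\cap S':r(u)=r'(u)\}\times\{v:r(v)\ne r'(v)\}$. It follows that $|D_i\cap D_{i'}|\le\tau n$ for $i\ne i'$.

{\em The sets $G_1,G_2$ are sparse.} Consider at most $J$ initial rounds of the construction of $G_1$. Call $u$ \emph{exceptional} if it lies in the set $X$ of two chosen quadruples with $|T\cap T'|\ge\eta n$. By \eqref{eq-agree}, at most $J^2\tau n$ vertices are exceptional.

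Suppose that some other vertex had $k+1$ partners in $G_1$. We would obtain $k+1$ subsets of $V$ of size at least $(\delta-2\eta)n$, with pairwise intersections below $\eta n$. Since $(k+1)\delta>1$, this is impossible for small $\eta$. Therefore
\[
|G_1|\le kn+J^3\tau n=(k+\eta)n.
\]
A total of $J$ rounds would add more than $(k+1)n$ pairs. So the loop stops earlier, and the bound holds for the final $G_1$. The same is true of $G_2$.

Any $J$ or fewer of the $D_i$ have total size at most $|G_1\cap G_2|+J^2\tau n<(k+1)n$. As $|D_i|\ge\eta n$, we get $L<J$, and then
\begin{equation}\label{eq-budget}
|G_0|+\sum_{i\le L}|D_i|\le|G_1|+|G_2|+\eta n\le(2k+3\eta)n.
\end{equation}

{\em They contain the truth.} Let $U'=\{u\in U:(u,u)\in G_1\}$ and $W'=\{w\in W:(w,w)\in G_2\}$. The stopping rule, applied to $(p_*,q_*,\widehat U_*,\widehat W_*)$, gives $|U'|,|W'|\ge(\delta-3\eta)n$. All but $\eta n$ vertices have at most $k$ partners in $G_1$. By Hoeffding's inequality, the map-valued estimator has overlap at least $(\delta-5\eta)/k$ whp.

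Next, $|\Pi\cap G_0|\ge(2\delta-6\eta)n-|U'\cap W'|$. If $|U'\cap W'|>3\eta n$, then $|D(r_*,\widehat C_*)|\ge|U'\cap W'|-\eta n-o(n)$, so $(r_*,\widehat C_*)$ is eligible. By maximality, $r_*$ then differs from some $r_i$ in fewer than $\eta n$ places. Thus
\begin{equation}\label{eq-alt}
|\Pi\cap G_0|\ge(2\delta-9\eta)n,\quad\text{or some }r_i\text{ has at least }(1-2\eta)n\text{ fixed points}.
\end{equation}

{\em Hedging.} Since $x$ has least norm in a convex set, $\langle x,z\rangle\ge\|x\|_\F^2$ for every $z$ in that set.

Suppose $\delta\le1/2$. Then $|G|\le(2k+3\eta)n$ by \eqref{eq-budget}, and $|\gr(r_i)\cap G|\ge(2\delta-8\eta)n$ for all $i$ by eligibility. By \eqref{eq-alt}, $G$ contains $\mu$ pairs of $\Pi$. Taking $z$ to be their indicator gives
\[
\sum_ux_{uu}\ge\|x\|_\F^2\ge\frac{\mu^2}{|G|}\ge\Big(\frac{2\delta^2}k-O(\eta)\Big)n.
\]

Suppose $\delta>1/2$, so that $k=1$. For small $\eta$, only the second alternative in \eqref{eq-alt} is possible. If $L=1$, then $x$ is the indicator of $\gr(r_1)$, and $\sum_ux_{uu}\ge(1-2\eta)n$. If $L\ge2$, eligibility and \eqref{eq-budget} give
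\[
|G|\le|G_0|+\sum_i|D_i|-L(2\delta-1-8\eta)n\le(4\epsilon+19\eta)n.
\]
A vertex $u$ with $h$ partners in $G$ has $\sum_yx_{uy}^2\ge1/h\ge(3-h)/2$. Hence $\|x\|_\F^2\ge(3n-|G|)/2$. Taking $z$ to be the indicator of $\gr(r_i)$, with $r_i$ as in \eqref{eq-alt}, gives $\sum_ux_{uu}\ge(\frac32-2\epsilon-O(\eta))n$.

In all cases, Lemma~\ref{lem-round} yields $\ov(\widehat\pi)\ge\beta(\epsilon)-O(\eta)$ whp. Rescaling $\eta$ completes the proof. \qed

\section{Lower bounds}

Both constructions use the following observation.

\begin{lemma}\label{lem-adv}
Let $(A',B',\pi_*,U,W)$ be random, with $\pi_*$ uniform and $|U|,|W|\ge\delta n$. Consider the entries of $A'$ on edges meeting $U$ and the entries of $B'$ on edges meeting $W$. Suppose that, given $(\pi_*,U,W)$, their joint law is that of the same entries in the correlated model with matching $\pi_*$. Then some $\epsilon$-adversary produces the law of $(A',B',\pi_*)$. The analogous statement holds for the null model and the law of $(A',B')$.
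\end{lemma}
\begin{proof}
Define $(A,B)$ by keeping these entries and drawing the others from their conditional law in the model. Then $(A,B,\pi_*)$, or $(A,B)$ in the null case, follows the model. The adversary samples $(A',B',U,W)$ from its conditional law given what it sees, and takes $Q=V\setminus U$ and $R=V\setminus W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-det}(2)}

Partition $V$ into three sets $V_1,V_2,V_3$ of size $\lfloor n/5\rfloor$ and a remainder $V_4$. Put
\[
Q_i=V_i\cup V_4\quad(i=1,2,3),\qquad Q_4=V_1\cup V_2\cup V_3.
\]
For large $n$ these four sets have size at most $\epsilon n$, and every edge lies inside one of them.

Let $\pi_*$ be uniform. Given $\pi_*$, let the pairs $(A'_{uv},B'_{\pi_*(u)\pi_*(v)})$ be independent standard bivariate normals. Their correlation is $0$ if $\{u,v\}$ lies inside $Q_1$ or inside $Q_2$, and $\rho$ otherwise.

First take $U=V\setminus Q_1$ and $W=\pi_*(V\setminus Q_2)$. An edge that meets $U$ and whose image meets $W$ has correlation $\rho$. So Lemma~\ref{lem-adv} applies to the correlated model.

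Now take $U=V\setminus Q_3$ and $W=\pi_*(V\setminus Q_4)$. An edge that meets $U$ and whose image meets $W$ must lie inside $Q_1$ or $Q_2$, and hence has correlation $0$. So Lemma~\ref{lem-adv} also applies to the null model, with the same $(A',B')$. \qed

\subsection{Proof of Theorem~\ref{thm-rec}(2)}

We hide the true block among $j^2$ equally plausible ones, which all compete for the same $2\lceil\delta n\rceil$ vertices. Let $\nu=\lceil\delta n\rceil$. As $(j+1)\delta<1$, for large $n$ we can choose disjoint sets $X,S_1,\dots,S_j$ of vertices of $A$, and disjoint sets $Y,T_1,\dots,T_j$ of vertices of $B$, all of size $\nu$. Identify $X$ and $Y$ with $\mathbb Z_\nu$, $S_i$ with $\{i\}\times\mathbb Z_\nu$, and $T_l$ with $\{l\}\times\mathbb Z_\nu$.

Let $(\Phi_{st},\Psi_{st})$, $s,t\in\mathbb Z_\nu$, be independent standard bivariate normals with correlation $\rho$. For $x\in X$, $y\in Y$ and $1\le i,l\le j$, put
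\[
A'_{(i,s),x}=\Phi_{s,x+i},\qquad B'_{y,(l,t)}=\Psi_{y+l,t},
\]
and extend by symmetry. All other edges receive fresh independent standard normals.

Independently of $(A',B')$, choose $(i,l)$ uniformly in $[j]^2$. Set $U=S_i$, $W=T_l$, and
\[
\pi_*((i,s))=s-l\in Y,\qquad\pi_*(x)=(l,x+i)\in T_l.
\]
Extend $\pi_*$ by a uniform bijection between the remaining $n-2\nu$ vertices.

Given these choices, the entries of $A'$ on edges meeting $U$ are independent standard normals, and so are those of $B'$ on edges meeting $W$. The edges that meet $U$ and whose image meets $W$ are exactly those between $S_i$ and $X$. On such an edge,
\[
\big(A'_{(i,s),x},\,B'_{\pi_*((i,s)),\pi_*(x)}\big)=(\Phi_{s,x+i},\Psi_{s,x+i}).
\]
There is no other dependence between these entries. Finally, relabel the vertices of $B$ by an independent uniform permutation, which makes $\pi_*$ uniform. Then Lemma~\ref{lem-adv} applies. Revealing the relabeling can only help the estimator, so we ignore it.

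The observation is now independent of $\pi_*$. A pair $((i,s),y)$ with $y\in Y$ is correct for at most one of the $j^2$ choices, because it forces $l=s-y$. A pair $(x,(l,t))$ with $x\in X$ is likewise correct for at most one choice. Every other pair is correct with probability at most $1/(n-2\nu)=O(1/n)$.

The graph of a permutation contains at most $|Y|+|X|=2\nu$ pairs of the first two kinds. The graph of a map contains at most $(j+1)\nu$ of them. The expected numbers of correct pairs are therefore at most $2\nu/j^2+O(1)$ and $(j+1)\nu/j^2+O(1)$, respectively. \qed

\section{Conclusions and open problems}

Under principal minor corruption, detection breaks down at $\epsilon=3/5$, while partial recovery persists up to $\epsilon=1$. Polynomial time is enough to reach the detection threshold and the leading asymptotics of the optimal overlap. Two questions remain.

\underline{The exact overlap.} For a fixed $\epsilon>1/4$ our bounds do not determine $\alpha(\epsilon)$. We also do not know whether it depends on $\rho$.

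\underline{Vanishing clean fraction.} The exponent in our running time grows as $\delta\to0$. It would be interesting to know for which $\delta=\delta(n)\to0$ an overlap of order $\delta^3$ can be attained efficiently.

\appendix
\section{Supplementary proofs in Section~\ref{sec-alg}}\label{app-A}

\subsection{Proof of Lemma~\ref{lem-exp}}

In this proof $C$ denotes absolute constants, $n$ is large in terms of $K$, and $\ell=\lceil K\log n\rceil$. For a random matrix write $[X]=(\E\|X\|_\op^{2\ell})^{1/2\ell}$.

Fix the seeds and condition on the entries of $a^\circ$ at the seeds. Give $u\in V_0$ the row label $(a^\circ_{us_i})_i$ and the column label $(a^\circ_{t_iu})_i$, both in $\{\pm1\}^K$. Except with probability $e^{-\Omega(n)}$, every row label and every column label occurs at most $n'=\lfloor2^{1-K}n\rfloor$ times. We assume this.

Let $x=a^\circ_{V_0\times V_0}$, which is independent of the labels. Put $D_i=\diag(a^\circ_{us_i})_{u\in V_0}$ and $D_i'=\diag(a^\circ_{t_iu})_{u\in V_0}$, and define the bilinear map
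\[
\mathcal Q(z,z')=\frac1{Kn}\sum_i(D_izD_i')\otimes(D_iz'D_i').
\]
The operator in \eqref{eq-exp} is $\mathcal Q(x,x)$. Since $\E[xZx]=(\tr Z)\mathbb I+Z^\top-2\diag(Z)$, its expectation is $Z\mapsto(\tr Z)\mathbb I/n$ up to an operator of norm at most $3/n$. It suffices to prove
\begin{equation}\label{eq-mom}
[\mathcal Q(x,x)-\E\mathcal Q(x,x)]\le CK^{-1/2}.
\end{equation}
Indeed, by Markov's inequality the norm then exceeds $e^2CK^{-1/2}$ with probability at most $n^{-4K}$, and there are at most $n^{2K}$ choices of $(s_i,t_i)_i$.

{\em A Gaussian bound.} Fix $z$, and let $\sG$ have independent standard normal entries. Group the rows and columns of $\sG$ by their labels and pad each block. Then $\mathcal Q(z,\sG)$ is a submatrix of
\[
X=\sum_{\phi,\psi\in\{\pm1\}^K}H_{\phi\psi}\otimes\sG_{\phi\psi},\qquad H_{\phi\psi}=\frac1{Kn}\sum_i\phi_i\psi_i\,(D_izD_i')\otimes e_\phi e_\psi^\top,
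\]
where the $\sG_{\phi\psi}$ are independent $n'\times n'$ standard Gaussian matrices. Since $\sum_\psi\psi_i\psi_{i'}=2^K\mathbf 1\{i=i'\}$, and likewise for $\phi$, both $\sum HH^\top$ and $\sum H^\top H$ have norm at most
\[
\varsigma^2:=2^K\|z\|_\op^2/(Kn^2).
\]

Expand $\E\tr(XX^\top)^\ell$ by Wick's formula as a sum over pairings of the $2\ell$ factors. The Gaussian matrices give each pairing a nonnegative weight. These weights sum to $\E\tr(\sG_0\sG_0^\top)^\ell$, where $\sG_0$ is a single block. Each weight is multiplied by the trace of $\sum H_{\iota_1}H_{\iota_2}^\top\cdots H_{\iota_{2\ell}}^\top$, where the sum is over indices that are equal on each pair.

The last matrix has norm at most $\varsigma^{2\ell}$. To see this, store the index of each pair in its own auxiliary tensor factor. The sum becomes a product of $2\ell$ operators. Each is a block row or a block column of the $H_\iota$ or of the $H_\iota^\top$, tensored with an identity, and so has norm at most $\varsigma$. Hence
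\[
\E\tr(XX^\top)^\ell\le2^Kn\cdot\varsigma^{2\ell}\cdot n'\,\E\|\sG_0\|_\op^{2\ell}.
\]
The standard bound $[\sG_0]\le C\sqrt{n'}$ now gives
\begin{equation}\label{eq-gauss}
[\mathcal Q(z,\sG)]\le C\varsigma\sqrt{n'}\le C\|z\|_\op/\sqrt{Kn}.
\end{equation}
The same holds for $\mathcal Q(\sG,z)$, by exchanging the tensor factors.

{\em Decoupling.} Let $x'$ be an independent copy of $x$. By Jensen's inequality, the left side of \eqref{eq-mom} is at most
\[
[\mathcal Q(x,x)-\mathcal Q(x',x')]\le\tfrac12[\mathcal Q(x+x',x-x')]+\tfrac12[\mathcal Q(x-x',x+x')].
\]
Given $x+x'$, the matrix $x-x'$ has independent uniform entries $\pm2$ on the edges where $x+x'$ vanishes, and is zero elsewhere. This is the law of the conditional expectation of $\sqrt\pi(\sG+\sG^\top)$ given its signs on those edges. By Jensen's inequality and \eqref{eq-gauss}, both terms are at most $C[x+x']/\sqrt{Kn}$. The standard bound $[x]\le C\sqrt n$ proves \eqref{eq-mom}. \qed

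\subsection{Proof of Lemma~\ref{lem-few}}

Let $Y_l,Z_l$, $l\le d$, be the top left and right singular vectors of $\mathcal S$. Stack the matrices $Y_l/\sqrt d$ vertically into a $d|V_0|\times n$ matrix $Y$, and define $Z$ likewise. Then $\|Y\|_\F=\|Z\|_\F=1$. With $\overline\sA_i=\mathbb I_d\otimes\sA_i^\circ$, we have
\[
\frac1d\sum_l\sigma_l(\mathcal S)=\frac1K\sum_i\tr(Y^\top\overline\sA_iZ\sB_i^\top).
\]
From a singular value decomposition $Y=O\Sigma O'^\top$, put $Y_-=O\Sigma^{1/2}$ and $Y_+=\Sigma^{1/2}O'^\top$. Do the same for $Z$. The $i$-th trace equals $\langle Y_-^\top\overline\sA_iZ_-,\,Y_+\sB_iZ_+^\top\rangle$. By H\"older's inequality,
\[
\|Y_+\sB_iZ_+^\top\|_\F\le\|Y_+\|_4\,\Lambda\,\|Z_+\|_4=\Lambda.
\]

Let $H=(YY^\top)^{1/2}$ and $H'=(ZZ^\top)^{1/2}$, which have Frobenius norm $1$. Denote their $V_0\times V_0$ blocks by $H_{ll'}$ and $H'_{ll'}$. Put $\Theta=(\tr H_{ll'})_{l,l'}$ and $\Theta'=(\tr H'_{ll'})_{l,l'}$. Applying \eqref{eq-exp} to each block, and then Cauchy--Schwarz, gives
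\[
\frac1K\sum_i\|Y_-^\top\overline\sA_iZ_-\|_\F^2=\sum_{l,l'}\frac1K\sum_i\langle H_{ll'},\sA_i^\circ H'_{ll'}\sA_i^{\circ\top}\rangle\le\frac{\|\Theta\|_\F\|\Theta'\|_\F}n+\lambda.
\]

The matrix $\Theta$ is positive semidefinite. Since $H$ has rank at most $n$, we have $\tr\Theta=\tr H\le\sqrt n$. For a unit vector $z\in\mathbb R^d$, let $E_z=z\otimes\mathbb I$. Orthonormality of the $Y_l$ gives
\[
z^\top\Theta z=\tr(E_z^\top HE_z)\le\sqrt n\,\|E_z^\top H\|_\F=\sqrt n\,\|E_z^\top Y\|_\F=\sqrt{n/d}.
\]
Thus $\|\Theta\|_\F^2\le\|\Theta\|_\op\tr\Theta\le n/\sqrt d$, and the same holds for $\Theta'$. Cauchy--Schwarz over $i$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem-env}}

Let $\mathcal H$ consist of the level sets of the functions $u\mapsto N_{uv}N_{uv'}$ and $u\mapsto N_{vu}N_{v'u}$, for $N\in\mathcal M$ and $v,v'\in\Omega$. For a small constant $\zeta$, let $\mathcal F(\mathcal M)$ consist of all Boolean combinations of at most $9/\zeta^2$ members of $\mathcal H$. This family has polynomial size.

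Given $S$, start from the trivial partition of $\Omega$, and let $f_S$ be the average of $\mathbf 1_S$ on each cell. While some $H\in\mathcal H$ has $|\sum_{u\in H}(\mathbf 1_S-f_S)(u)|>\zeta n$, refine the partition by $H$. Each refinement increases $\sum_uf_S(u)^2$ by at least $\zeta^2n/3$. So the process stops within $9/\zeta^2$ steps. Put $\widehat S=\{f_S\ge\eta/3\}$. Then $\widehat S\in\mathcal F(\mathcal M)$, $\widehat\Omega=\Omega$, and $|S\setminus\widehat S|=\sum_{u\notin\widehat S}f_S(u)\le\eta n$.

For $f,g:\Omega\to[0,1]$, let
\[
\Upsilon(f,g)=\|\diag(\sqrt f)\,N\diag(\sqrt g)\|_4^4=\sum_{v,v'}g(v)g(v')\Big(\sum_uf(u)N_{uv}N_{uv'}\Big)^2.
\]
Each inner sum involves at most $36$ level sets, so replacing $f=\mathbf 1_S$ by $f_S$ changes $\Upsilon$ by $O(\zeta)n^4$. By the transposed formula, so does replacing $g=\mathbf 1_T$ by $f_T$. Hence
\[
\|N_{\widehat S\times\widehat T}\|_\op^4\le(3/\eta)^4\,\Upsilon(f_S,f_T)\le(3/\eta)^4\big(\|N_{S\times T}\|_4^4+O(\zeta)n^4\big).
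\]
It remains to take $\zeta$ small in terms of $\eta$ and $\xi$. \qed

\subsection{Proof of Lemma~\ref{lem-round}}

By the Birkhoff--von Neumann theorem, we can efficiently sample a matching with edge probabilities $x$. Draw $2^h$ independent samples, where $h=\lceil\log\log n\rceil$. By Chebyshev's inequality, whp their average number of correct pairs is at least $\sum_ux_{u\pi_*(u)}-o(n)$.

Two matchings can be merged as follows. Their symmetric difference is a union of paths and cycles. Delete $O(\sqrt n)$ of its edges so that every component has at most $\sqrt n$ edges. Keep the common edges, and in each component keep the edges of one matching, chosen by a fair coin. By Hoeffding's inequality, the resulting matching has at least the average of the two numbers of correct pairs, minus $O(n^{4/5})$, except with probability $\exp(-\Omega(n^{1/10}))$.

Merging along a binary tree of depth $h$ loses $O(hn^{4/5})$ in total. Extend the final matching to a permutation. \qed

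\section{Supplementary proofs in Section~\ref{sec-ana}}\label{app-B}

\subsection{Proof of Lemma~\ref{lem-unif}}

The operator norm bounds are standard for Wigner matrices. Fix thin $P,P'$. In the correlated model, $a^\circ_{uv}b^\circ_{yw}$ has mean $\kappa$ if $\{u,v\}=\{y,w\}$ and $u\ne v$, and mean $0$ otherwise. In the null model it has mean $0$. So in both models the sum in \eqref{eq-cut} has mean $O(n)$.

The sum is a function of the independent variables $(a^\circ_{uv},b^\circ_{uv})$, $u<v$. Each variable occurs in at most $4\sqrt n$ terms, and there are at most $18n^2$ occurrences in total. The squared bounded differences therefore sum to $O(n^{5/2})$. By McDiarmid's inequality, the first bound fails with probability $\exp(-\Omega(n^{1.3}))$. There are only $\exp(O(n\log n))$ choices of $(P,P')$, so a union bound applies.

For the second bound put $N=N^\circ_{P\times P'}$, and write
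\[
\|N\|_4^4=\sum_{u',v'}N_{u'v'}\sum_{u,v}N_{uv'}N_{uv}N_{u'v}.
\]
The inner sum is the bilinear form of $N$ evaluated at two vectors with entries in $[-2,2]$. Subsets of thin sets are thin, so by the first bound it has modulus at most $16n^{1.9}$. \qed

\subsection{Proof of Lemma~\ref{lem-seed}}

Call $u$ \emph{bad} if there is a vertex $y$ with
\[
\Big|\sum_{w\in S}a^\circ_{uw}b^\circ_{yw}-\kappa|S|\mathbf 1\{y=u\}\Big|>\kappa|S|/4,
\]
and choose one such $y$ for each bad $u$. For a fixed $y$, we have $\sum_u(\sum_{w\in S}a^\circ_{uw}b^\circ_{yw})^2\le9n|S|$. So each $y$ is chosen $O(1)$ times, and the chosen pairs form a thin set. Split this set by the sign of the deviation, and apply \eqref{eq-cut} with $P'=\Pi_S$. This shows that only $O(n^{0.9})$ vertices are bad.

By Hoeffding's inequality, except with probability $2n^2e^{-m\kappa^2/32}=o(1)$, every average $\frac1m\sum_la^\circ_{uw_l}b^\circ_{yw_l}$ differs from its mean by less than $\kappa/4$. If $u$ is not bad, this average is above $\kappa/2$ for $y=u$ and below $\kappa/2$ for all other $y$. The argument is symmetric in $a^\circ$ and $b^\circ$. \qed

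\end{document}
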